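# Order-Optimal Distributed Q-Value Tracking for Urban Ridesharing on Large Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fleet of automated taxis must follow an optimal Q-function that moves with demand and traffic. Riviere, Rahili, and Chung bounded the error of a consensus-based learner for this task. We give a new algorithm with a sharper guarantee, together with a lower bound. We assume known transitions, discount factor $\gamma$, an exact initial solution, and $N$ agents whose time-varying graph has spectral gap at least $\lambda$. The fleet samples each of the $n_q$ state-action pairs at least $m$ times every $T$ steps, with noise variance proxy $\varsigma$. Rewards and optimal Q-values move by at most $\delta_r$ and $\delta_q$ per step. With messages of $O(n_q+N)$ real numbers, every agent keeps its expected sup-norm error within a constant factor of**

$$\delta_q\frac{\ln(1+\lambda N)}{\lambda}+\frac{\delta_rT+\big(\varsigma\delta_rT\ln(2n_q)/m\big)^{1/3}}{1-\gamma}$$

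**or below it. On the ridesharing model, no algorithm improves the worst-case error by more than an absolute constant, even with unlimited communication and computation. This lower bound requires $T\ge2$, $\lambda\le1/8$, $\gamma\ge1/2$, and a map with at least $\max\{2,\kappa^2\}$ cells, where $\kappa=\delta_r/((1-\gamma)\delta_q)\le2/(1-\gamma)$. We also show that the earlier recursion, with scalar gains, can lose a factor of order $N$ in the sampling term.**

***Index Terms*—Distributed Algorithms, Dynamic Programming, Minimax Estimation, Time-Varying Networks**

## I. Introduction

Automated taxi services will dispatch their vehicles from estimates of long-term profit. The data behind these estimates are scattered across the fleet, and they age as fares and traffic change. An operator therefore needs to know how accurately the vehicles can track the optimal Q-function among themselves, and when a central node is needed.

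Riviere, Rahili, and Chung [1] studied this question for a cell-based Markov Decision Process (MDP). Their main result, Theorem 5 of [1], states that $t$ steps after an exact central update,

$$\mathrm E\|\hat Q^i_t-Q^*_t\|_2\le\frac{N\delta_{\rm e}}{\lambda}\big(1-(1-\lambda)^t\big)+\frac{2\sqrt{n_q\varsigma}}{\underline\alpha(1-\gamma)}.\tag{1}$$

Here $\underline\alpha$ is the smallest learning rate and $\delta_{\rm e}$ bounds the Bellman residual of the iterates. The first term grows linearly with the fleet. The second neither vanishes in a static environment nor improves with more samples. This paper replaces both terms with ones that are optimal on large maps.

*Literature Review:* A later version of the hybrid method [2] estimates rewards before performing Bellman updates. Its bound depends on how well each agent's own neighborhood observes the state-action space. Distributed Q-learning in a fixed MDP is analyzed asymptotically in [3] and in finite time in [4], [5]. The method of [5] overlaps sampling and consensus in epochs, as ours does, and allows time-varying graphs. These three works handle unknown stochastic transitions, which we do not, but they do not handle drift. Drifting MDPs and fixed points are studied for a single learner in [6]–[8]. We know of no earlier matching upper and lower bounds for tracking an optimal Q-function over a network.

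Several of our tools are established. Dividing a consensus sum by a consensus count comes from [9], [10], and cube-root trade-offs between drift and noise are familiar from [11]. Haeupler [12] showed that network coding broadcasts $k$ packets in $O(k+\eta^{-1}\log(N\eta))$ rounds on dynamic graphs with vertex expansion $\eta$. This is the origin of the form of our network term. Broadcasting the data of every agent in this way takes order $N$ rounds, a cost that we avoid. Our lower bounds use changing graphs to slow information, as in [13], and the second-moment method for sparse mixtures [14].

*Main Contributions:* The agents estimate the whole reward table over one common time window, which we call a snapshot. They aggregate the snapshot and then apply Bellman backups to it. A common delay costs only the motion of $Q_t^*$. Differences in age within the table are amplified by $1/(1-\gamma)$, and the snapshot keeps these differences independent of the network. The contributions are as follows:

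- We aggregate all $N$ agents' data, with weights in $[1/2,3/2]$, in $O(\lambda^{-1}\ln(1+\lambda N))$ rounds using messages of $O(n_q+N)$ real numbers.
- We bound the tracking error under Assumptions 1–4. The network factor $N/\lambda$ of (1) becomes $\lambda^{-1}\ln(1+\lambda N)$, which never exceeds $N$. The noise term vanishes with the drift and decreases with the number of samples.
- We prove a lower bound for every known transition kernel with at least three actions, when $T\ge2$ and $\lambda\le1/8$. For $\gamma\ge1/2$ and sufficiently many actions, it matches the upper bound at every time, in both the sup norm and the Euclidean norm.

Our algorithm differs from that of [1], and we bound the drift of the environment instead of the residual $\delta_{\rm e}$. Sections II-D and IV-A explain why both changes are needed.

Section II gives the model. Section III proves the main results. Section IV compares them with [1] and [2], and Section V concludes.

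## II. Mathematical Preliminaries

### A. Notation and Definition

Agents are labeled $1,\dots,N$, with $N\ge2$. The all-ones vector is $\mathbf 1$, the indicator vector of a set $U$ is $\mathbf 1_U$, and $\Pi=\mathbf 1\mathbf 1^\top/N$. An unmarked norm is the sup norm. On $\mathbb R^{n_q}$ we have $n_q^{-1/2}\|\cdot\|_2\le\|\cdot\|$. We prove upper bounds in the larger of these norms and lower bounds in the smaller.

### B. Markov Decision Process (MDP) Formulation

The MDP has finite state set $S$, finite action set $\mathcal A$, a known and fixed transition kernel $\mathcal T$, and discount factor $\gamma\in(0,1)$. Let $n_q=|S||\mathcal A|$. The reward table $R_t\in\mathbb R^{n_q}$ is unknown for $t\ge1$.

In the *ridesharing MDP* of [1], states are map cells, an action is a pair of pickup and drop-off cells, and the next state is the drop-off cell. Thus $|\mathcal A|=|S|^2$ and $n_q=|S|^3$.

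### C. Q-learning Formulation

For a reward table $R$, define

$$(\mathcal B_RQ)(s,a)=R(s,a)+\gamma\sum_{s'}\mathcal T(s,a,s')\max_{a'}Q(s',a').$$

This operator is a $\gamma$-contraction in the sup norm. The target $Q^*_t$ is the fixed point of $\mathcal B_{R_t}$. As in [1], time $0$ is an exact central update. All agents then know $Q^*_0$, and hence $R_0$.

In step $t\ge1$, each agent collects samples, exchanges one message with its current neighbors, and outputs $\hat Q^i_t$. An agent may collect any finite number of samples in a step. A sample of the pair $x=(s,a)$ equals $R_t(x)+v$. The noise variables are independent and satisfy $\mathrm E e^{\theta v}\le e^{\varsigma\theta^2/2}$ for all $\theta\in\mathbb R$.

The sample counts and the graph at step $t$ may depend on earlier outputs and on outside randomness that is independent of the noise. This covers a fleet that is dispatched using its own estimates. Agents share a clock, know the parameters below, and compute with exact real numbers.

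### D. Assumptions

**Assumption 1.** *The graph at step $t$ has a symmetric doubly stochastic matrix $A_t$, whose positive off-diagonal entries are its edges. Agent $i$ knows row $i$.*

**Assumption 2.** *For some $\lambda\in(0,1]$, the Laplacian satisfies $\lambda_2(I-A_t)\ge\lambda$ for all $t$.*

**Assumption 3.** *The reward sequence is deterministic, and for all $t$,*
$$\|R_{t+1}-R_t\|\le\delta_r,\qquad\|Q^*_{t+1}-Q^*_t\|\le\delta_q,$$
*where $0<\delta_r/2\le\delta_q\le\delta_r/(1-\gamma)$.*

**Assumption 4.** *In any $T$ consecutive steps, the fleet collects at least $m\ge1$ samples of each pair.*

Assumptions 1, 2, and 4 with $m=1$ are the network and sampling conditions of [1]. The residual condition of [1] depends on the algorithm, and by contraction it already bounds the sup-norm error by $\delta_{\rm e}/(1-\gamma)$. It therefore cannot define a class of environments on which to compare algorithms. Assumption 3 concerns the environment alone.

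The relation between $\delta_r$ and $\delta_q$ loses no generality. A bound on reward drift gives $\delta_q=\delta_r/(1-\gamma)$, and a bound on Q-value drift gives $\delta_r=2\delta_q$. Define

$$D=\frac{\ln(1+\lambda N)}{\lambda},\qquad\nu=\Big(\frac{\varsigma\delta_rT\ln(2n_q)}{m}\Big)^{1/3},\qquad\kappa=\frac{\delta_r}{(1-\gamma)\delta_q}.$$

Then $1<D\le N$ and $1\le\kappa\le2/(1-\gamma)$.

## III. Main Results: Distributed Snapshot Learning

We first construct the communication routine and analyze the learner. We then prove the lower bound and combine the results in Theorem 5.

### A. Fleet-Wide Aggregation

Suppose each agent $j$ holds a vector $Y_j\in\mathbb R^{2n_q}$. An *aggregation* gives each agent $i$ a vector $\sum_j\omega_{ij}Y_j$, where the weights $\omega_{ij}\in[1/2,3/2]$ depend only on the matrices $A_t$.

**Theorem 1.** *Under Assumptions 1 and 2, an aggregation can be completed in $L$ rounds in either of two ways:*

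*(i) $L=\lceil2\lambda^{-1}\ln(2N)\rceil$, with $2n_q$ numbers per message. If $\lambda\ge N^{-1/2}$, then $L\le9D$.*

*(ii) $L\le32D$, with at most $2n_q+2N$ numbers per message in addition to the sender's label.*

*Proof:* Let $\Phi$ be the product of the matrices $(I+A_t)/2$ over $p$ rounds. On $\mathbf 1^\perp$, each factor has eigenvalues in $[0,1-\lambda/2]$. Hence

$$\|\Phi-\Pi\|_2\le e^{-\lambda p/2}.\tag{2}$$

For (i), run consensus for $p=L$ rounds and multiply by $N$. By (2), the weights $N\Phi_{ij}$ lie in $[1/2,3/2]$. If $\lambda\ge N^{-1/2}$, then $\ln(1+\lambda N)\ge\frac14\ln(2N)$, so $L\le8D+1\le9D$.

For (ii), let $k=\min\{N,\lceil1/\lambda\rceil\}$ and $U=\{1,\dots,k\}$. The routine has three phases.

*Mixing.* Run consensus for $p=\lceil4D\rceil$ rounds on the vectors $(Y_j,e_j)$, where $e_j$ is the $j$th unit vector of $\mathbb R^N$. Agent $i$ obtains $\sum_j\Phi_{ij}Y_j$ and row $i$ of $\Phi$.

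*Committee broadcast.* The agents in $U$ broadcast their results to everyone, using Lemma 1 of the Appendix. Each agent sums these results and multiplies by $N/k$. It thereby learns both

$$\omega=\frac Nk\Phi^\top\mathbf 1_U\qquad\text{and}\qquad\sum_j\omega_jY_j.$$

*Correction.* Every agent now knows the set $B=\{j:|\omega_j-1|>1/2\}$. We claim that $|B|\le k$. If $k=N$, then $\omega=\mathbf 1$ and $B$ is empty. Otherwise $k\ge1/\lambda$. Since $\omega-\mathbf 1=(N/k)(\Phi-\Pi)^\top\mathbf 1_U$, (2) gives

$$|B|\le4\|\omega-\mathbf 1\|_2^2\le\frac{4N^2}{k(1+\lambda N)^4}\le\frac1{k\lambda^2}\le k.$$

The agents in $B$ broadcast their original vectors, in order of label, again using Lemma 1. Agent 1 supplies zero vectors to bring the total to $k$. Everyone adds $\sum_{j\in B}(1-\omega_j)Y_j$. All weights are now in $[1/2,3/2]$.

It remains to count rounds. If $\lambda N\le1$, then $k\le N\le D/\ln2$. Otherwise $k-1<1/\lambda<D/\ln2$. In both cases

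$$L=\lceil4D\rceil+2\big(2\lceil5D\rceil+k-1\big)\le27D+5\le32D.$$

The longest message holds $2n_q+N$ numbers and a header of $k\le N$ numbers. ∎

### B. Distributed Online Learning: Snapshot Sharing

Choose a window length $h$ that is a positive multiple of $T$, and a number $J\ge1$ of backups per step. Set

$$P=\max\{h,L\},\qquad\ell(t)=\max\{0,\lceil t/P\rceil-2\}.$$

**Algorithm 1** Distributed snapshot learning.

1. *Initialize.* Set $\tilde Q^i_0=Q^*_0$ and $\hat R^i_0=R_0$.
2. *Record.* For each $\ell\ge1$, window $\ell$ consists of the steps $\ell P-h<\tau\le\ell P$. Agent $j$ records the sum $Z_j(x)$ and the number $n_j(x)$ of its samples of each pair $x$ in this window.
3. *Aggregate.* In steps $\ell P+1,\dots,\ell P+L$, aggregate $Y_j=(Z_j,n_j)$ and set
$$\hat R^i_\ell(x)=\frac{\sum_j\omega_{ij}Z_j(x)}{\sum_j\omega_{ij}n_j(x)}.$$
4. *Back up.* At every step $t$, obtain $\tilde Q^i_t$ from $\tilde Q^i_{t-1}$ by $J$ applications of $\mathcal B_R$ with $R=\hat R^i_{\ell(t)}$.
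5. *Output.* Obtain $\hat Q^i_t$ by clipping each entry of $\tilde Q^i_t$ to within $\delta_qt$ of the corresponding entry of $Q^*_0$.

The windows are disjoint, and only one aggregation runs at a time. Snapshot $\ell\ge1$ is first used at step $(\ell+1)P+1$.

The next two theorems use Assumptions 1, 2, and 4 only. They allow random rewards independent of the measurement noise, and they remain valid if the clipping is omitted.

**Theorem 2.** *For every agent $i$ and every $\ell\ge1$,*

$$\mathrm E\|\hat R^i_\ell-R_{\ell P}\|\le\mathrm E\max_{0\le j<h}\|R_{\ell P-j}-R_{\ell P}\|+\sqrt{\frac{6\varsigma T\ln(2n_q)}{mh}}.$$

*Proof:* Regard all noise variables as drawn in advance. Condition on the rewards, the outside randomness, and all noise outside window $\ell$. Outputs up to step $(\ell+1)P$ use only earlier windows. By induction on time, the conditioning therefore fixes all counts and graphs up to that step. In particular, it fixes $n_j(x)$ and $\omega_{ij}$.

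The estimate $\hat R^i_\ell(x)$ is a convex combination of samples from the window. Its conditional bias is at most the maximum in the statement. Its noise is conditionally sub-Gaussian, with variance proxy

$$\varsigma\frac{\sum_j\omega_{ij}^2n_j(x)}{\big(\sum_j\omega_{ij}n_j(x)\big)^2}\le\frac{3\varsigma}{\sum_jn_j(x)}\le\frac{3\varsigma T}{mh}.$$

The last step uses Assumption 4. Fact 1 of the Appendix, applied over the $n_q$ pairs, completes the proof. ∎

**Theorem 3.** *Let $\bar\eta=\sup_{i,\ell}\mathrm E\|\hat R^i_\ell-R_{\ell P}\|$, and let $\Omega(n)$ be the supremum of $\mathrm E\|Q^*_\tau-Q^*_{\tau'}\|$ over $|\tau-\tau'|\le n$. For all $i$ and $t$,*

$$\mathrm E\|\tilde Q^i_t-Q^*_t\|\le\Omega(2P)+\Omega(P)\Big(1+\frac1{PJ(1-\gamma)}\Big)+\frac{\bar\eta}{1-\gamma}.$$

*Proof:* For any $Q$ and $R$,

$$\|\mathcal B_RQ-Q^*_{\ell P}\|\le\gamma\|Q-Q^*_{\ell P}\|+\|R-R_{\ell P}\|.$$

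Put $\rho=\gamma^J$ and $E_t=\mathrm E\|\tilde Q^i_t-Q^*_{\ell(t)P}\|$, so that $E_0=0$. Applying the inequality $J$ times gives

$$E_t\le\rho\Big(E_{t-1}+\Omega(P)\,\mathbb I\{\ell(t)\ne\ell(t-1)\}\Big)+(1-\rho)\frac{\bar\eta}{1-\gamma}.$$

The index $\ell(t)$ changes at most once every $P$ steps. Summing the geometric series,

$$E_t\le\frac{\Omega(P)}{1-\rho^P}+\frac{\bar\eta}{1-\gamma}.$$

With $y=PJ(1-\gamma)$, we have $\rho^P\le e^{-y}$ and $(1-e^{-y})^{-1}\le1+1/y$. Finally, $0\le t-\ell(t)P\le2P$, so moving the target from $Q^*_{\ell(t)P}$ to $Q^*_t$ costs at most $\Omega(2P)$. ∎

### C. Lower Bounds for Arbitrary Algorithms

Define

$$\Lambda=\ln\Big(1+\frac{|\mathcal A|}{50\kappa|S|}\Big),\qquad\nu_\Lambda=\Big(\frac{\varsigma\delta_rT\Lambda}{m}\Big)^{1/3}.$$

**Theorem 4.** *Let $T\ge2$, $\lambda\le1/8$, and $|\mathcal A|\ge3$, and let the noise be $\mathcal N(0,\varsigma)$. Fix any transition kernel, any $t\ge1$, and any algorithm. The algorithm may be randomized and may use unlimited messages and computation. There is an instance satisfying Assumptions 1–4 on which some agent has*

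$$n_q^{-1/2}\,\mathrm E\|\hat Q^i_t-Q^*_t\|_2\ge\frac{\gamma}{2000}\min\Big\{\delta_qt,\ \delta_qD+\frac{\delta_rT+\nu_\Lambda}{1-\gamma}\Big\}.$$

*The graphs and sampling schedule of this instance are deterministic and may be revealed in advance.*

*Proof:* We compare zero rewards with rewards whose best value in each state rises slowly. The rise is then hidden in three different ways.

*Step 1: A family of alternatives.* Fix $0<u\le t$ and put

$$\beta=\frac{(1-\gamma)\delta_q}2,\qquad\mu_\tau=\beta\min\{u,(\tau-t+u)_+\}.$$

Take a profile $\phi_\tau(s,a)\in[0,1]$ with $\max_a\phi_\tau(s,a)=1$ for every $s$ and $\tau$. Suppose its entries change by at most $1/b$ per step, where

$$u\le\kappa b/2.\tag{3}$$

Set $R_\tau=\mu_\tau\phi_\tau$. For any transition kernel, substitution in the Bellman equation gives

$$Q^*_\tau=R_\tau+\frac{\gamma\mu_\tau}{1-\gamma}\mathbf 1.$$

By (3), $\beta u/b\le\delta_r/4$. The reward drift is thus at most $\beta+\delta_r/4\le\delta_r$. The Q-value drift is at most $\beta/(1-\gamma)+\delta_r/4\le\delta_q$. Hence Assumption 3 holds. Moreover $Q^*_0=0$, and every entry of $Q^*_t$ is at least $\Delta=\gamma\delta_qu/2$.

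Let $\mathbb P_0$ be the law of one agent's output under zero rewards. Let $\mathbb P_1$ be its law under such an alternative, or under a mixture of them. If $z$ is the mean of the output's entries, the normalized Euclidean error is at least $|z|$ under $\mathbb P_0$ and at least $(\Delta-z)_+$ under $\mathbb P_1$.

Since $|z|+(\Delta-z)_+\ge\Delta$, the two expected errors sum to at least $\Delta(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))$. Whenever this total variation distance is at most $1/2$, some instance therefore has expected error at least

$$\gamma\delta_qu/8.\tag{4}$$

In the remaining steps, agent 1 collects all samples. Unless stated otherwise, it takes $m$ samples of every pair at each multiple of $T$, and $A_\tau=\Pi$.

*Step 2: Network delay.* Suppose $D\ge32$. Take $\phi\equiv1$, so that $b$ is arbitrary, and let $u=\min\{t,D/16\}$. Up to time $t$, the rewards are nonzero only in the last $K=\lceil u\rceil$ steps. Note that $K+1\le D/8$.

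Let $a_0=1$, $a_{j+1}=\lceil(1+8\lambda)a_j\rceil$, and $U_j=\{1,\dots,a_j\}$. Then

$$a_K\le\frac{(1+8\lambda)^{K+1}-1}{8\lambda}\le\frac{e^{\lambda D}-1}{8\lambda}=\frac N8.$$

Let $M_j$ be the matrix that averages separately over $U_j$ and over its complement. In the last $K$ steps, use the matrices $(M_j+M_{j+1})/2$ for $j=0,\dots,K-1$, in this order.

These matrices are symmetric and doubly stochastic. To find their spectral gap, write $M_j=\Pi+z_jz_j^\top$, where $z_j$ is the unit vector in the direction of $\mathbf 1_{U_j}-(a_j/N)\mathbf 1$. Then

$$z_j^\top z_{j+1}=\sqrt{\frac{a_j(N-a_{j+1})}{a_{j+1}(N-a_j)}}\le(1+8\lambda)^{-1/2}\le1-2\lambda,$$

where the last inequality uses $\lambda\le1/8$. The largest eigenvalue of $(M_j+M_{j+1})/2$ on $\mathbf 1^\perp$ is $(1+z_j^\top z_{j+1})/2\le1-\lambda$. Thus Assumption 2 holds.

In the round with index $j$, all neighbors of $U_j$ lie in $U_{j+1}$. Couple the two hypotheses by using the same noise and the same internal randomness. By induction, agents outside $U_K$ have identical histories through time $t$. Hence (4) applies to agent $N$.

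*Step 3: Gaps between samples.* Let $T'=\lfloor T/2\rfloor$, so that $T'\ge T/3$. In every state, sample action 1 at the times in $T'+T\mathbb Z$ instead of $T\mathbb Z$. Set

$$\phi_\tau(s,1)=\min\Big\{1,\frac{2\,\mathrm{dist}(\tau,T'+T\mathbb Z)}{T'}\Big\},\qquad\phi_\tau(s,2)=\min\Big\{1,\frac{2\,\mathrm{dist}(\tau,T\mathbb Z)}{T'}\Big\},$$

and set the other entries to zero. The two distances sum to at least $T'$, so the maximum over actions is 1. We may take $b=T'/2\ge T/6$.

Every reward is zero whenever it is sampled. The observations therefore have the same law as under zero rewards, and (4) holds with $u=\min\{t,\kappa T/12\}$.

*Step 4: Measurement noise.* Suppose $\nu_\Lambda\ge\delta_rT$. Let $b$ be the largest multiple of $T$ with $\delta_rb\le\nu_\Lambda$. Then $\delta_rb\ge\nu_\Lambda/2$. Take $u=\min\{t,\kappa b/2\}$.

For $j\in\mathbb Z$, let $\psi_j$ be the trapezoid that equals 1 on $[jb,(j+1)b]$, vanishes outside $((j-1)b,(j+2)b)$, and is linear in between. Choose three disjoint groups of $g=\lfloor|\mathcal A|/3\rfloor\ge|\mathcal A|/5$ actions. Independently for each $(s,j)$, draw $a_{s,j}$ uniformly from group $j\bmod3$. Put

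$$\phi_\tau(s,a)=\sum_j\psi_j(\tau)\,\mathbb I\{a=a_{s,j}\}.$$

Trapezoids assigned to the same group are never positive at the same time. Hence $\phi$ takes values in $[0,1]$ and changes by at most $1/b$ per step. The plateaus cover the line, so its maximum over actions is always 1.

We bound the distance between the laws of all samples up to time $t$. At most $u/b+4\le5\kappa$ trapezoids meet $(t-u,t]$. Different indices $(s,j)$ affect disjoint sets of samples, so the likelihood ratio is a product of at most $5\kappa|S|$ factors that are independent under zero rewards.

Each factor is the average of $g$ independent Gaussian likelihood ratios, one for each candidate action. Each candidate is sampled at most $3mb/T$ times during its trapezoid, with mean at most $\beta u\le\delta_rb/4$. Its likelihood ratio therefore has mean 1 and second moment at most $e^y$, where

$$y=\frac{3mb}{T\varsigma}\Big(\frac{\delta_rb}4\Big)^2=\frac3{16}\cdot\frac{m(\delta_rb)^3}{\varsigma\delta_rT}\le\Lambda.$$

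Consequently,

$$1+\chi^2\le\Big(1+\frac{e^\Lambda-1}{g}\Big)^{5\kappa|S|}\le\exp\Big(\frac{25\kappa|S|(e^\Lambda-1)}{|\mathcal A|}\Big)=e^{1/2}.$$

By Fact 2, the total variation distance is below $1/2$. Every output is a randomized function of the samples, so (4) applies.

*Step 5: Combination.* Steps 2–4 give (4) with $\delta_qu\ge\min\{\delta_qt,X\}$, where $X$ is respectively

$$\frac{\delta_qD}{16},\qquad\frac{\delta_rT}{12(1-\gamma)},\qquad\frac{\nu_\Lambda}{4(1-\gamma)}.$$

Let $X_*$ be the largest value among the steps that apply. Step 3 always applies. If Step 2 does not, then $\delta_qD<32\delta_r/(1-\gamma)\le192X_*$. If Step 4 does not, then $\nu_\Lambda/(1-\gamma)<12X_*$. In all cases,

$$\delta_qD+\frac{\delta_rT+\nu_\Lambda}{1-\gamma}\le216X_*.$$

Since $8\cdot216<2000$, the theorem follows. ∎

### D. Minimax Error and the Update Condition

Let $\mathcal M_t$ be the infimum over algorithms of the supremum over admissible instances of $\max_i\mathrm E\|\hat Q^i_t-Q^*_t\|$. Define

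$$\mathcal E=\delta_qD+\frac{\delta_rT+\nu}{1-\gamma}.$$

**Theorem 5.** *Suppose Assumptions 1–4 hold.*

*(a) Run Algorithm 1 with the aggregation of Theorem 1(ii) and*
$$h=T\Big(1+\Big\lfloor\frac{\nu}{\delta_rT}\Big\rfloor\Big),\qquad J=\Big\lceil\frac{\delta_q}{\delta_rT}\Big\rceil.$$
*Then every agent satisfies, at every time,*

$$\mathrm E\|\hat Q^i_t-Q^*_t\|\le\min\Big\{2\delta_qt,\ 96\,\delta_q\frac{\ln(1+\lambda N)}{\lambda}+\frac{5\delta_rT+7\nu}{1-\gamma}\Big\}.\tag{5}$$

*If $\lambda\ge N^{-1/2}$, the same bound holds with the aggregation of Theorem 1(i).*

*(b) Suppose also that $T\ge2$, $\lambda\le1/8$, $\gamma\ge1/2$, and $|\mathcal A|\ge\max\{3,\kappa|S|n_q^{1/6}\}$. For the ridesharing MDP, the last condition is $|S|\ge\max\{2,\kappa^2\}$. Then, for an absolute constant $c>0$ and all $t\ge1$,*

$$c\min\{\delta_qt,\mathcal E\}\le\mathcal M_t\le96\min\{\delta_qt,\mathcal E\}.$$

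*The same inequalities hold with $n_q^{-1/2}\|\cdot\|_2$ in place of the sup norm.*

*Proof:* The choice of $h$ gives $\nu\le\delta_rh\le\delta_rT+\nu$. By Theorem 2,

$$\bar\eta\le\delta_rh+\sqrt{6\nu^3/(\delta_rh)}\le\delta_rh+\sqrt6\,\nu.$$

Apply Theorem 3 with $\Omega(n)\le\delta_qn$. Using $P\le L+h$, $\delta_q\le\delta_r/(1-\gamma)$, and $\delta_q/J\le\delta_rT$, we obtain

$$\mathrm E\|\tilde Q^i_t-Q^*_t\|\le3\delta_qP+\frac{\delta_q/J+\bar\eta}{1-\gamma}\le3\delta_qL+\frac{4\delta_rh+\delta_rT+\sqrt6\,\nu}{1-\gamma}.$$

Since $L\le32D$, this is at most the second expression in (5). The clipping box contains $Q^*_t$ and has diameter $2\delta_qt$. Clipping therefore cannot increase the error, and it caps the error at $2\delta_qt$. This proves (a), and with it the upper bound in (b).

For the lower bound, the condition on $|\mathcal A|$ and concavity of the logarithm give

$$\Lambda\ge\ln\Big(1+\frac{n_q^{1/6}}{50}\Big)\ge\frac{\ln n_q}{300}\ge\frac{\ln(2n_q)}{600}.$$

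Thus $\nu_\Lambda\ge\nu/9$, and Theorem 4 applies. The statement for both norms follows from $n_q^{-1/2}\|\cdot\|_2\le\|\cdot\|$. ∎

If only the Q-value drift is specified, then $\delta_r=2\delta_q$ and $J=1$. One Bellman backup per step then suffices, and the network term carries no factor of $1/(1-\gamma)$. If only the reward drift is specified, then $\kappa=1$, and the size condition in (b) holds for every map with at least two cells.

Under the conditions of (b), Theorem 5 also determines the order of the necessary rate of exact central updates, when these are scheduled in advance. Let $\delta_{\rm desired}$ be the tolerated expected error.

- If $\delta_{\rm desired}\ge96\mathcal E$, no update is needed after initialization.
- If $\delta_{\rm desired}<c\,\mathcal E$, every algorithm needs an update within $1+\delta_{\rm desired}/(c\delta_q)$ steps of the previous one. Earlier data cannot help, because the instances in Theorem 4 can be preceded by any period of zero rewards.

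In the second case, simply holding the last central solution meets the tolerance for $\lfloor\delta_{\rm desired}/\delta_q\rfloor$ steps. Alternating between the two modes therefore gains at most a constant factor in worst-case error over the better mode alone.

## IV. Comparison with Earlier Guarantees

### A. Consensus on Q-values

The distributed update of [1], written with scalar gains $\alpha^i_t\in[0,1]$, is

$$\hat Q^i_t=\sum_jA_t(i,j)\hat Q^j_{t-1}+\alpha^i_tH^i_t\big(\mathcal B_{R_t}\hat Q^i_{t-1}+v_t-\hat Q^i_{t-1}\big),\tag{6}$$

where the diagonal matrix $H^i_t$ selects the pairs that agent $i$ measures. No analysis of (6) can yield (5).

**Proposition 1.** *Let $R_t=(1-\gamma)\delta_qt\,\mathbf 1$ and $v_t=0$. Suppose that only agent 1 samples, measuring every pair once at each multiple of $T$. For all scalar gains in $[0,1]$ and all graphs satisfying Assumption 1, recursion (6) started at $Q^*_0$ has*

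$$\sup_{i,t}\|\hat Q^i_t-Q^*_t\|\ge\delta_q\Big(\frac{NT}{1-\gamma}-1\Big).$$

*Proof:* Here $Q^*_t=\delta_qt\,\mathbf 1$, and by induction $\hat Q^i_t=q^i_t\mathbf 1$ for scalars $q^i_t$. Let $E$ be the supremum, which we may assume is finite. Consensus preserves the fleet average $\bar q_t$. This average changes only at multiples of $T$, and then by

$$\frac{\alpha^1_t(1-\gamma)}N\big(\delta_qt-q^1_{t-1}\big)\le\frac{(1-\gamma)(E+\delta_q)}N.$$

Hence $\delta_qt-E\le\bar q_t\le t(1-\gamma)(E+\delta_q)/(NT)$. Divide by $t$ and let $t\to\infty$. ∎

On this instance, the residual bound in (1) must satisfy $\delta_{\rm e}\ge(1-\gamma)E\ge(NT-1)\delta_q$. The limiting value of the first term of (1) is therefore at least of order $\delta_qN^2T/\lambda$. Under Assumption 2, Algorithm 1 with $\delta_r=\delta_q$ has sup-norm error at most $\delta_q(96D+5T/(1-\gamma))$, using one backup per step.

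### B. Random-Walk Rewards

The model of [2] lets the rewards follow a Gaussian random walk. Theorems 2 and 3 cover this case too.

**Proposition 2.** *Replace Assumption 3 by $R_{t+1}=R_t+w_t$, where the $w_t\sim\mathcal N(0,\varepsilon I)$ are independent of each other and of the measurement noise, and $\varepsilon>0$. Run Algorithm 1 without clipping, using Theorem 1(ii), $J=\lceil1/(1-\gamma)\rceil$, and $h=T(1+\lfloor\sqrt{\varsigma/(\varepsilon mT)}\rfloor)$. For an absolute constant $C$ and all $i,t$,*

$$\mathrm E\|\tilde Q^i_t-Q^*_t\|\le\frac{C\sqrt{\ln(2n_q)}}{1-\gamma}\Big(\sqrt{\varepsilon(D+T)}+\Big(\frac{\varepsilon\varsigma T}m\Big)^{1/4}\Big).$$

*Proof:* Fact 1 and contraction give $\Omega(n)\le\sqrt{2\varepsilon n\ln(2n_q)}/(1-\gamma)$. By Facts 1 and 3, the bias term in Theorem 2 is at most $2\sqrt{2\varepsilon h\ln(2n_q)}$. The choice of $h$ gives

$$\varepsilon h\le\varepsilon T+\sqrt{\varepsilon\varsigma T/m},\qquad\frac{\varsigma T}{mh}\le\sqrt{\varepsilon\varsigma T/m}.$$

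Substitute these into Theorem 3, using $P\le32D+h$ and $J(1-\gamma)\ge1$. ∎

The bound in [2, Theorem 1] is proportional to $\sqrt{\varepsilon+\varsigma}$, and it is finite only when an agent's neighborhood observes every pair. Proposition 2 tends to zero with $\varepsilon$ and needs only fleet-wide coverage, but it does require a connected graph. We do not claim that it is optimal for this model.

## V. Conclusion

We bounded the error of distributed Q-value tracking by three terms, due to network delay, gaps between samples, and measurement noise. Under the conditions of Theorem 5(b), their sum, capped at $\delta_qt$, is the minimax error up to absolute constants.

Some questions remain open. When the condition on the number of actions fails, Theorem 4 still matches the delay and sampling terms, but its noise term may fall below our upper bound. For small $\lambda$, our routine sends $O(N)$ extra numbers per message, and we have not studied its numerical conditioning. Unknown transitions and adaptation to unknown drift are also outside our results.

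## Appendix

### A. Coded Broadcast

The following lemma is a real-coefficient form of [12, Lemma 6.4]. We prove it with the algebraic method of [15].

**Lemma 1.** *Under Assumptions 1 and 2, $k$ numbered vectors of equal length, each held by some agent, can be delivered to all agents in $2\lceil5D\rceil+k-1$ rounds. Each message contains one linear combination of the vectors, its $k$ coefficients, and the sender's label. One fixed protocol works for all admissible graph sequences.*

*Proof:* Put $d=\lceil5D\rceil$. We first show that any $2d$ admissible graphs, used in order, allow flooding from any agent to any other.

Let $U$ be a set of size $1\le n\le N/2$. Then

$$\sum_{i\in U,\,j\notin U}A_t(i,j)=\mathbf 1_U^\top(I-A_t)\mathbf 1_U\ge\frac{\lambda n}2.$$

Each $j\notin U$ contributes at most 1 to the sum. So $U$ has at least $\max\{1,\lambda n/2\}\ge1/2+\lambda n/4$ outside neighbors. While the flooded set has size $n\le N/2$, each round therefore multiplies $n+2/\lambda$ by at least $1+\lambda/4\ge e^{\lambda/5}$.

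Since $e^{\lambda d/5}\ge1+\lambda N$, the flooded set exceeds $N/2$ within $d$ rounds. The same argument applies backward from the destination through the last $d$ graphs. The two sets intersect, which proves the claim.

For the protocol, attach the $l$th unit vector of $\mathbb R^k$ to vector $l$ as a header. In each round, every agent sends a linear combination of its initial packets and all packets it has received. Use a separate coefficient for each sender, round, and possible input packet. A received packet is identified by its sender and round.

Fix a graph sequence, a placement of the vectors, and a destination. Form a time-expanded flow network as follows. A source has one arc of capacity 1 to the initial holder of each vector. Each agent's transmission in each round passes through one arc of capacity 1 and then reaches all its neighbors. Arcs that represent memory have infinite capacity.

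Deleting fewer than $k$ unit arcs leaves at least one source arc and at least $2d$ rounds untouched. By the claim, the destination remains reachable. The max-flow min-cut theorem thus gives $k$ paths that share no unit arc.

Forwarding along these paths is one choice of the coefficients, and it delivers all $k$ unit headers. Hence some $k\times k$ minor of the destination's header matrix is a nonzero polynomial in the coefficients. There are finitely many edge-set sequences, placements, and destinations. Almost every choice of real coefficients makes all the corresponding minors nonzero at once. With such a choice, every agent recovers the vectors by solving a linear system. ∎

### B. Standard Inequalities

**Fact 1** [16]. *If $X_1,\dots,X_n$ satisfy $\mathrm Ee^{\theta X_j}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$, then $\mathrm E\max_j|X_j|\le\sigma\sqrt{2\ln(2n)}$.*

**Fact 2** [17]. *If $\mathbb P_1\ll\mathbb P_0$ and $\chi^2=\mathrm E_0(d\mathbb P_1/d\mathbb P_0)^2-1$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\sqrt{\chi^2}$.*

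**Fact 3** (Lévy's inequality [18]). *Partial sums $\Sigma_j$ of independent, symmetric, integrable random vectors satisfy $\mathrm E\max_{j\le n}\|\Sigma_j\|\le2\,\mathrm E\|\Sigma_n\|$.*
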